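# The Exact Price of Not Averaging in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning is usually run without iterate averaging. Li et al. (2026) proved a last-iterate guarantee for linear TD(0) with exponential step-sizes. Their bound exceeds that of averaging by logarithmic factors, and they left open whether these can be reduced or removed. We determine the price of not averaging by comparing the value errors of the last and averaged iterates on the same problem. Fix a discount factor $\gamma\in(0,1)$, and let the other problem parameters be at most a small power of the number of samples $T$. For large $T$, the worst ratio of the two errors under the best schedule is, up to absolute constants,
$$
\frac{(\ln T)^{1+\frac2\pi\arcsin\gamma}}{(1-\gamma^2)^{3/2}}.
$$
The lower bound holds for every deterministic schedule, including one tuned with full knowledge of the problem. Exponential step-sizes attain it with no such knowledge. Both results hold under i.i.d. and Markovian sampling.

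## 1 Introduction

TD learning (Sutton, 1988) is the standard method for evaluating a policy from sampled transitions. With linear features, its sharpest guarantees concern an average of the iterates (Samsonov et al., 2024; Kobeissi and Berthier, 2026). The error of the average is asymptotically $\mathcal V/T$ for a problem-specific constant $\mathcal V$ (Polyak and Juditsky, 1992), and this is locally minimax optimal (Mou et al., 2021).

Implementations usually return the last iterate. Li et al. (2026) analyzed it under the exponential schedule of Li et al. (2021) and obtained a variance term of order $\ln^2(T)/T$ for i.i.d. samples. They regard the logarithms as a mild cost and propose removing them as future work. We ask: *how close to $\mathcal V/T$ can any step-size schedule bring the last iterate of TD(0)?*

The closest results concern stochastic gradient descent (SGD) on least squares. Step decay loses a factor $\ln T$ (Ge et al., 2019). Pan et al. (2022) show that this is tight for step decay, and that a schedule tuned to the spectrum loses at most the logarithm of the condition number. Under some spectral assumptions, a cooldown loses only a constant (Colomban et al., 2026). These analyses diagonalize a symmetric Hessian in an orthogonal basis. The TD matrix is not symmetric, and we show that this changes the power of the logarithm.

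Write $\kappa=\frac2\pi\arcsin\gamma$ and $c=\sqrt{1-\gamma^2}$.

| Method | Step-size | Last-iterate overhead | Measured against |
|---|---|---|---|
| SGD | Step decay (Ge et al., 2019; Pan et al., 2022) | $\Theta(\ln T)$ | Minimax risk |
| SGD | Tuned (Pan et al., 2022) | $O(\ln\text{ condition number})$ | Minimax risk |
| TD(0), i.i.d. | Exponential (Li et al., 2026) | $O(\ln^2T)$ | Worst-case parameter bound |
| TD(0), both regimes | Any (**ours**) | $\Omega(c^{-3}\ln^{1+\kappa}T)$ | $\mathcal V/T$ |
| TD(0), both regimes | Exponential (**ours**) | $O(c^{-3}\ln^{1+\kappa}T)$ | $\mathcal V/T$ |

*Table 1: The cost of returning the last iterate. Corollary 4.5 states the last two rows precisely.*

**Contribution 1.** We construct a finite Markov reward process on which every schedule has value error $\Omega(c^{-3}\ln^{1+\kappa}T)\cdot\mathcal V/T$ (Section 3). The exponent $1+\kappa$ exceeds the SGD exponent for every $\gamma>0$. It equals $4/3$ at $\gamma=1/2$, is about $1.91$ at $\gamma=0.99$, and tends to $2$ as $\gamma\to1$.

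**Contribution 2.** We prove a matching upper bound for exponential step-sizes (Section 4). In the worst case, tuning therefore improves on this schedule by at most an absolute constant. The main tool is a sharp estimate for the Lyapunov equation of the TD matrix.

Section 2 fixes the notation, Sections 3 and 4 state the results, and the appendices contain all proofs.

## 2 Problem Formulation

**Markov reward process.** A fixed policy induces a finite, irreducible, aperiodic chain $P$ with stationary distribution $\mu_\pi$. Rewards satisfy $r(s)\in[0,1]$, and $\gamma\in(0,1)$. Under *i.i.d. sampling*, the pairs $(s_t,s_t')$ are independent stationary transitions. Under *Markovian sampling*, $s_t'=s_{t+1}$ along one trajectory. We measure mixing by
$$\tau=1+\sum_{k\ge0}\max_s d_{\rm TV}(P^k(s,\cdot),\mu_\pi).$$

**Linear TD(0).** Features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|\le1$, and $\Sigma=\mathbb E_{\mu_\pi}[\phi\phi^\top]$ has smallest eigenvalue $\omega>0$. Put $\bar\omega=(1-\gamma)\omega$. The update is
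$$w_{t+1}=w_t+\eta_tg_t(w_t),\qquad g_t(w)=\big(r(s_t)+\gamma w^\top\phi(s_t')-w^\top\phi(s_t)\big)\phi(s_t).$$
Let $w^*$ be the TD fixed point. With $e_t=w_t-w^*$, $\xi_t=g_t(w^*)$ and $A_t=\phi(s_t)(\phi(s_t)-\gamma\phi(s_t'))^\top$, the update reads
$$e_{t+1}=(I-\eta_tA_t)e_t+\eta_t\xi_t.$$
Write $\|x\|_M^2=x^\top Mx$. The *value error* is $\|e_t\|_\Sigma^2$, the stationary mean squared difference between the value estimates of $w_t$ and $w^*$.

Let $A$ be the stationary mean of $A_t$, and let $S=(A+A^\top)/2$. Put $\theta=\arcsin\gamma$, so that $\kappa=2\theta/\pi$ and $c=\cos\theta$. Let $\mathcal S_\theta$ be the closed sector $\{z\in\mathbb C:|\arg z|\le\theta\}$. The following facts are standard.

**Lemma 2.1.** *We have $A=\Sigma^{1/2}(I-\gamma Q)\Sigma^{1/2}$ with $\|Q\|\le1$. Moreover:*

- *(a) $\bar\omega I\preceq(1-\gamma)\Sigma\preceq S\preceq2\Sigma$ and $\|A\|\le2$.*
- *(b) $A^\top A\preceq A^\top\Sigma^{-1}A\preceq2S$, and $\mathbb E[A_t^\top A_t]\preceq2S$ at stationarity.*
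- *(c) $\zeta^*A\zeta\in\mathcal S_\theta$ for every $\zeta\in\mathbb C^d$.*

**The averaging benchmark.** In the sampling regime under consideration, let $\Xi=\lim_n\frac1n\operatorname{Cov}(\xi_1+\dots+\xi_n)$, and define
$$\mathcal V=\operatorname{tr}(\Sigma A^{-1}\Xi A^{-\top}).$$
A *problem* consists of the process, the features and the initialization. It has *size at most $K$*, where $K\ge2$, if
$$\max\{1/\bar\omega,\ \tau,\ \|e_1\|,\ 1/\mathcal V\}\le K.$$
Theorem 4.4 confirms that averaging has error $O(\mathcal V/T)$ once $T$ is polynomial in $K$.

**Step-size schedules.** A *schedule* is any deterministic sequence $\eta_1,\dots,\eta_T\ge0$. It need not be monotone or bounded. We write
$$u_t=\sum_{i=t+1}^T\eta_i,\qquad \Pi_t=\prod_{i=t+1}^T(I-\eta_iA).$$
The *exponential schedule* is $\eta_t=\eta_0\alpha^t$ with $\alpha=T^{-1/T}$.

Throughout, $C$ is an absolute constant whose value may change between occurrences. Constants in $O_\gamma(\cdot)$ depend only on $\gamma$.

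## 3 Lower bound for arbitrary step-sizes

To motivate the construction, suppose that $A_t=A$, and that the noise is $\pm v$ with total probability $p$ and zero otherwise. Then $\mathcal V=p\|x\|_\Sigma^2$, where $x=A^{-1}v$. The variance of the last iterate is
$$p\sum_t\eta_t^2\|\Pi_tv\|_\Sigma^2\ \ge\ \frac pT\Big(\sum_t\eta_t\|\Pi_tAx\|_\Sigma\Big)^2.$$
The last sum approximates the length of the mean path $u\mapsto e^{-uA}x$. Averaging thus pays for the distance from $x$ to zero, while the last iterate pays for the length of the path between them. We first construct a long path.

**Lemma 3.1.** *For each $\gamma\in(0,1)$ there is $\epsilon\in(0,1]$ such that, for all sufficiently large $d$, the following holds. There are $d\times d$ matrices $\tilde\Sigma\succ0$ and $Q$ with $\|Q\|\le1-d^{-2}$, a vector $\tilde x\ne0$, and a time $\tilde u\le e^{\epsilon d}$. With $\tilde A=\tilde\Sigma^{1/2}(I-\gamma Q)\tilde\Sigma^{1/2}$, they satisfy:*

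- *(a) $\|\tilde\Sigma\|=O_\gamma(d)$ and $\|\tilde\Sigma^{-1}\|=O_\gamma(de^{\epsilon d})$.*
- *(b) $\|e^{-u\tilde A}\tilde x\|_{\tilde\Sigma}^2\ge\|\tilde x\|_{\tilde\Sigma}^2/(500d)$ for $0\le u\le\tilde u$.*
- *(c) $\displaystyle\Big(\int_0^{\tilde u}\|\tilde Ae^{-u\tilde A}\tilde x\|_{\tilde\Sigma}\,du\Big)^2\ge\frac{(\epsilon d)^{1+\kappa}}{Cc^3}\|\tilde x\|_{\tilde\Sigma}^2.$*

The eigenvalues of $\tilde A$ are the real numbers $e^{-\epsilon k}$, but its eigenvectors are far from orthogonal in the value norm. The vector $\tilde x$ combines about $d$ of them with so much cancellation that its squared norm is only $O(d^{1-\kappa})$. The flow removes them in order and travels a fixed distance for each one. For fixed $\gamma$, the ratio in (c) is therefore at least of order $d^2/d^{1-\kappa}$.

The next lemma realizes these matrices in a TD problem.

**Lemma 3.2.** *Let $d\ge2$, $\tilde\Sigma\succ0$ and $\|Q\|\le1-d^{-2}$, and define $\tilde A$ as above. Put $\varrho=1/(4d\|\tilde\Sigma\|)$ and $p=1/(4d^3)$. For any prescribed direction in $\mathbb R^d$, there is a process with $4d^3+1$ states such that*
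$$\Sigma=\varrho\tilde\Sigma,\qquad A=\varrho\tilde A,\qquad w^*=0,\qquad\tau\le1+4d^2.$$
*Its rewards lie in $\{0,1\}$ and have stationary mean $p$. Its noise is $\xi_t=\pm r(s_t)v$, where $v$ has the prescribed direction and $\omega\le\|v\|^2\le1$. Under i.i.d. or stationary Markovian sampling, the signs at rewarded times are independent and uniform conditionally on $(A_t,r(s_t))_{t\le T}$.*

It remains to handle the randomness of $A_t$ and schedules that take large steps. Doing so gives our main result.

**Theorem 3.3.** *For each $\gamma\in(0,1)$ and every $K\ge K_0(\gamma)$, there is a problem of size at most $K$, with $O_\gamma(\ln K)$ features and $O_\gamma(\ln^3K)$ states, that has the following property. Under either sampling regime, for every $T\ge K^{21}$ and every schedule,*
$$\mathbb E\|w_{T+1}-w^*\|_\Sigma^2\ \ge\ \frac{(\ln K)^{1+\kappa}}{C(1-\gamma^2)^{3/2}}\cdot\frac{\mathcal V}{T}.$$

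The proofs are in Appendix A. The problem is fixed before the schedule is chosen, so knowledge of $\omega$, $\tau$ or the whole process does not help. By conditioning, the theorem also covers random schedules that are independent of the data.

**Relation to earlier techniques.** The Cauchy–Schwarz step above is the counterpart of the square-root allocation of iterations in Pan et al. (2022). For gradient flow on quadratics, the worst squared path length is logarithmic in the condition number (Gupta et al., 2021). Diagonal operators on Babenko's (1948) weighted trigonometric basis are a known source of counterexamples in operator theory; see Baillon and Clément (1991) for the use of conditional bases. Our construction chooses the weight so that the operator is a TD matrix for the given $\gamma$ and is extremal in both $\kappa$ and $c$.

## 4 Matching the lower bound with exponential step-sizes

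Put $L=4+\ln(1/\bar\omega)$ and $h=(\ln T)/T$. The exponent $\kappa$ enters through the following estimate.

**Lemma 4.1.** *Let $X$ solve $A^\top X+XA=I$, and put $Y=A^\top XA$. Then*
$$Y\preceq I\qquad\text{and}\qquad Y\preceq\frac{6L^\kappa}{c}\,\Sigma.$$

For the exponential schedule, summation by parts reduces the variance to $Y$.

**Lemma 4.2.** *For the exponential schedule with $0<\eta_0\le1/4$ and $T\ge3$, every $\xi\in\mathbb R^d$ satisfies*
$$\sum_{t=1}^T\eta_t^2\|\Pi_t\xi\|_\Sigma^2\le\frac{18L^\kappa h}{c^3}\|A^{-1}\xi\|_\Sigma^2.$$

### 4.1 I.i.d. sampling

The fluctuation of $A_t$ contributes only a lower-order term.

**Theorem 4.3.** *Let $\sigma^2=\mathbb E\|\xi_t\|^2$. Under i.i.d. sampling, the exponential schedule with $0<\eta_0\le1/4$ and $T\ge3$ satisfies*
$$\mathbb E\|e_{T+1}\|_\Sigma^2\le\frac{36L^\kappa\ln T}{c^3}\cdot\frac{\mathcal V}{T}+3\|e_1\|^2\exp\Big(-\frac{\eta_0\bar\omega T}{6\ln T}\Big)+\frac{C\sigma^2\ln^2T}{\bar\omega^3T^2}.$$

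This includes the choice $\eta_0=(1-\gamma)/8$ of Li et al. (2026).

### 4.2 Markovian sampling

Along a trajectory we use a smaller initial step-size, which depends only on $T$.

**Theorem 4.4.** *Consider a problem of size at most $K$ under either sampling regime, and let $T\ge CK^{24}$. The initial state of the trajectory may be arbitrary.*

- *(a) The exponential schedule with $\eta_0=T^{-1/2}$ satisfies $\mathbb E\|e_{T+1}\|_\Sigma^2\le37c^{-3}L^\kappa(\ln T)\,\mathcal V/T$.*
- *(b) With constant step-size $T^{-2/3}$, the average $\bar w$ of $\{w_t:T/2<t\le T\}$ satisfies $\mathbb E\|\bar w-w^*\|_\Sigma^2\le5\mathcal V/T$.*

Bounds like (b) are known (Mou et al., 2021). We include one so that the comparison is self-contained. Taking $K=T^{1/25}$ in Theorems 3.3 and 4.4, and noting that $L\le\ln T$ for large $T$, gives the characterization.

**Corollary 4.5.** *Fix $\gamma\in(0,1)$ and either sampling regime. Define*
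$$\operatorname{Price}(\eta,M)=\frac{\mathbb E\|e_{T+1}\|_\Sigma^2}{\mathcal V/T},$$
*where $\eta$ ranges over schedules and $M$ over problems of size at most $T^{1/25}$. For $T\ge T_0(\gamma)$,*
$$\frac{(\ln T)^{1+\kappa}}{Cc^3}\le\sup_M\inf_\eta\operatorname{Price}(\eta,M)\le\inf_\eta\sup_M\operatorname{Price}(\eta,M)\le\frac{37(\ln T)^{1+\kappa}}{c^3}.$$

**Relation to earlier techniques.** Lemma 4.1 is a quantitative matrix form of Kato's square root problem (Kato, 1961). McIntosh (1972) showed that the corresponding uniform estimate fails for general sectorial operators. For the related problem of $N$ nested Galerkin projections, Feischl (2022) proved growth $O(N^{1-\delta})$ for some $\delta>0$. Our proof applies the Schwarz–Pick lemma to an analytic family of similar matrices and identifies the exact exponent.

Non-reversibility causes the extra power of the logarithm. For a reversible chain, $A$ is symmetric and $Y=A/2\preceq\Sigma$. The same proofs then give a price of $O(\ln T/(1-\gamma))$.

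**Limitations.** The lower bound does not cover data-dependent step-sizes or preconditioning. We have not quantified $T_0(\gamma)$ or optimized the exponent $25$. Our comparison is between value errors on the same problem, so it does not assert that the worst-case parameter bound of Li et al. (2026) is tight.

## 5 Conclusion

No schedule removes the logarithmic gap between the last and averaged iterates of TD(0). In value error, the gap has exponent exactly $1+\frac2\pi\arcsin\gamma$ and a prefactor of order $(1-\gamma^2)^{-3/2}$. Exponential step-sizes are optimal for this criterion up to an absolute constant. Whether data-dependent scalar step-sizes can do better remains open.

# Appendix

## A Proofs for the lower bound

### A.1 Proof of Lemma 3.1

Write $\oint$ for the mean over the unit circle, and identify a sequence $(f_k)$ with $f(z)=\sum_kf_kz^k$. All powers use the principal branch.

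**Step 1: the weight and the choice of $\epsilon$.** For $q=e^{-\epsilon}$, define
$$H(z)=\prod_{j\ge1}\Big(\frac{1-q^jz}{1-q^j}\Big)^\kappa.$$
This function is analytic for $|z|<1/q$ and continuous up to the boundary. It has real coefficients, $H(1)=1$, and
$$H(z/q)=(1-z)^\kappa H(z)\qquad(|z|\le1).\tag{1}$$
On the unit circle, put
$$b_0=(1-z)^\kappa|H|^2,\qquad a_0=|b_0|^2/\operatorname{Re}b_0\quad(z\ne1).$$
Since $\operatorname{Re}(1-z)\ge0$, the values of $b_0$ lie in $\mathcal S_\theta$. Finally, let
$$\varphi_k=\exp(-q^k)-\exp(-q^{k-1})\quad(k\in\mathbb Z),\qquad J(\epsilon)=\oint a_0|\varphi|^2.$$

Set $z=e^{i\epsilon y}$ with $y\ne0$ fixed, and let $\epsilon\to0$. We use three limits.

First, $|\arg b_0|\to\theta$ and $\epsilon^{-\kappa}|1-z|^\kappa\to|y|^\kappa$.

Second,
$$|H(z)|^2=\prod_{j\ge1}\Big(1+\frac{\sin^2(\epsilon y/2)}{\sinh^2(\epsilon j/2)}\Big)^\kappa.$$
Each factor is at least one and tends to $(1+y^2/j^2)^\kappa$. Euler's product gives $\liminf|H(z)|^2\ge(\sinh(\pi y)/(\pi y))^\kappa$.

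Third, $\varphi_k=\mathbb P(q^k<\mathcal E\le q^{k-1})$ for a standard exponential variable $\mathcal E$. Hence $\varphi(z)\to\mathbb E[\mathcal E^{-iy}]=\Gamma(1-iy)$, whose squared modulus is $\pi y/\sinh(\pi y)$.

Fatou's lemma and $\sinh(x)/x\le e^{|x|}$ now give
$$\liminf_{\epsilon\to0}\frac{J(\epsilon)}{\epsilon^{1+\kappa}}\ge\frac1{2\pi c}\int_{\mathbb R}|y|^\kappa e^{-\pi(1-\kappa)|y|}dy=\frac{\Gamma(1+\kappa)}{\pi c\,(\pi(1-\kappa))^{1+\kappa}}.$$
Since $c=\sin(\pi(1-\kappa)/2)\ge1-\kappa$ and $x^{-x}\le e^{1/e}$, we have $(1-\kappa)^{1+\kappa}\le e^{1/e}c^2$. Also $\Gamma(1+\kappa)\ge0.88$. We may therefore fix $\epsilon=\epsilon(\gamma)\le1$ such that
$$J(\epsilon)\ge\frac{\epsilon^{1+\kappa}}{60c^3}.\tag{2}$$

**Step 2: the matrices.** Put
$$\delta=d^{-\kappa},\qquad b=b_0+\delta,\qquad a=|b|^2/\operatorname{Re}b.$$
Then $\delta\le a\le|b|/c=O_\gamma(1)$. Index $\mathbb R^d$ by $0,\dots,d-1$, and define real matrices by
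$$g^\top Bf=\oint bf\bar g,\qquad g^\top Gf=\oint af\bar g,\qquad\Lambda=\operatorname{diag}(q^k),\qquad W=B\Lambda^{-1}.$$
Since $(\Lambda^{-1}f)(z)=f(z/q)$, equation (1) and Parseval's identity give
$$g^\top Wf=\oint(Hf)(z/q)\,\overline{(Hg)(z)}+\delta g^\top\Lambda^{-1}f=\sum_{k\ge0}q^{-k}\big[(Hf)_k(Hg)_k+\delta f_kg_k\big].$$
Thus $W$ is symmetric and $W\succeq\delta I$. Define
$$\tilde\Sigma=W^{-1/2}GW^{-1/2},\qquad\tilde A=W^{-1/2}BW^{-1/2}=W^{1/2}\Lambda W^{-1/2}.$$
Part (a) follows from $\delta I\preceq G\preceq O_\gamma(1)I$, $\|W\|=O_\gamma(e^{\epsilon d})$ and $\delta\ge1/d$.

The definition of $a$ gives $|a-b|=a|\sin\arg b|$. For large $d$,
$$|\sin\arg b|\le\frac{\gamma|b_0|}{\sqrt{|b_0|^2+\delta^2}}\le\gamma(1-d^{-2}),$$
because $b_0$ is bounded independently of $d$ and $d^2\delta^2\to\infty$. By Cauchy–Schwarz,
$$|g^\top(G-B)f|\le\gamma(1-d^{-2})\|f\|_G\|g\|_G.$$
Equivalently, $\tilde A=\tilde\Sigma^{1/2}(I-\gamma Q)\tilde\Sigma^{1/2}$ with $\|Q\|\le1-d^{-2}$.

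**Step 3: the starting vector.** Let $f_k=\min\{1,4k/d,4(d-k)/d\}$ for $0\le k<d$, and put $\tilde x=W^{1/2}f$. The curve $e^{-u\tilde A}\tilde x$ in the $\tilde\Sigma$-norm is isometric to $e^{-u\Lambda}f$ in the $G$-norm.

We have $\oint|f|^2\le d$ and $\oint|1-z|^2|f|^2\le16/d$. Hölder's inequality gives
$$\oint|1-z|^{2\kappa}|f|^2\le16d^{1-2\kappa}.$$
Because $H$ is continuous and $H(1)=1$,
$$|b_0|^2\le2|1-z|^{2\kappa}+O_\gamma(1)|1-z|^2.$$
Using $a\le|b|^2/\delta\le2\delta+2|b_0|^2/\delta$, we obtain, for large $d$,
$$\|f\|_G^2\le66d^{1-\kappa}+O_\gamma(d^{\kappa-1})\le67d^{1-\kappa}.\tag{3}$$

Take $\tilde u=q^{-2d/3-1}$. For $u\le\tilde u$, coordinate $\lfloor3d/4\rfloor$ of $e^{-u\Lambda}f$ is at least $1/e$. Hence $\|e^{-u\Lambda}f\|_G^2\ge\delta/e^2$, which together with (3) proves (b).

**Step 4: the length.** For integers $j\in[d/3,2d/3]$, consider the consecutive chords
$$D_j=\big(e^{-q^{-j}\Lambda}-e^{-q^{-j-1}\Lambda}\big)f,\qquad(D_j)_k=f_k\varphi_{k-j}.$$
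We have $f_k=1$ when $|k-j|\le d/12$. So $D_j$ differs in $\ell^2(\mathbb Z)$ from a shift of $\varphi$ by at most $\sum_{|k|>d/12}\varphi_k$, which tends to zero. Also $a\to a_0$ boundedly and almost everywhere as $d\to\infty$. Therefore $\|D_j\|_G^2\to J(\epsilon)$ uniformly in $j$.

For large $d$ there are at least $d/4$ chords, each of squared length at least $J(\epsilon)/2$. The squared length of the curve is thus at least $d^2J(\epsilon)/32$. Combining this with (2) and (3) proves (c). ∎

### A.2 Proof of Lemma 3.2

Put $n=d^2$ and $U=\frac n{n-1}Q^\top$, so that $\|U\|\le1$. Its Halmos dilation
$$O=\begin{pmatrix}U&(I-UU^\top)^{1/2}\\(I-U^\top U)^{1/2}&-U^\top\end{pmatrix}$$
is orthogonal. Choose a unit vector $y$ so that $v=\tilde\Sigma^{1/2}y/\|\tilde\Sigma\|^{1/2}$ has the prescribed direction. Extend $o_1=(y,0)$ to an orthonormal basis $o_1,\dots,o_{2d}$ of $\mathbb R^{2d}$.

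The states are a rest state $\circ$ and the triples $(\varsigma,j,l)$ with $\varsigma=\pm1$, $1\le j\le2d$ and $0\le l<n$. The chain stays at $\circ$ with probability $1-1/n$. Otherwise it starts an episode at a uniformly chosen $(\varsigma,j,0)$. Within an episode, $l$ increases by one at each step, and the chain returns to $\circ$ after $l=n-1$.

This chain is irreducible and aperiodic. The stationary mass is $1/2$ at $\circ$ and $1/(8dn)$ at every other state. For every $s$, we have $P^n(s,\circ)\ge(1-1/n)^n\ge1/4$. The distance to stationarity after $k$ steps is therefore at most $(3/4)^{\lfloor k/n\rfloor}$, so $\tau\le1+4n$.

Let $\chi(\circ)=0$, and let $\chi(\varsigma,j,l)$ consist of the first $d$ coordinates of $\varsigma O^lo_j$. Summing over the orthonormal basis gives
$$\mathbb E[\chi(s)\chi(s)^\top]=\frac I{4d},\qquad\mathbb E[\chi(s)\chi(s')^\top]=\frac{n-1}{4dn}U^\top=\frac Q{4d}.$$
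The features $\phi=\tilde\Sigma^{1/2}\chi/\|\tilde\Sigma\|^{1/2}$ have norm at most one and give the stated $\Sigma$ and $A$. Moreover, $1\ge\|v\|^2\ge\lambda_{\min}(\tilde\Sigma)/\|\tilde\Sigma\|\ge\omega$.

Give reward one to the two states $(\pm1,1,0)$ and zero to all others. These two states have features $\pm v$ and total mass $p$. Thus $\mathbb E[r\phi]=0$, so $w^*=0$ and $\xi_t=\pm r(s_t)v$.

Neither $A_t$ nor $r(s_t)$ depends on the signs $\varsigma$. Given the unsigned data, the signs of distinct episodes, or of distinct i.i.d. samples, are independent and uniform. Each episode contains at most one reward, which proves the last claim. ∎

### A.3 Proof of Theorem 3.3

**Step 1: the problem.** Take $d=\lfloor\ln K/(2\epsilon)\rfloor$ in Lemma 3.1, and apply Lemma 3.2 with direction $\tilde A\tilde x$. Then $x=A^{-1}v$ is a multiple of $\tilde x$. Set $w_1=x$ and start the chain at stationarity. In both regimes, $\Xi=pvv^\top$ and $\mathcal V=p\|x\|_\Sigma^2$.

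Put $\bar u=\tilde u/\varrho$. Lemma 2.1 gives $\|x\|\le1/\bar\omega$ and $\|x\|_\Sigma^2\ge\|v\|^2/4\ge\omega/4$. Since $e^{\epsilon d}\le\sqrt K$, each of
$$1/\bar\omega,\quad\tau,\quad\|x\|,\quad1/\mathcal V,\quad1/p,\quad\bar u,\quad\max_{u\le\bar u}\|e^{-uA}x\|_\Sigma^{-1}$$
is $O_\gamma(d^C\sqrt K)$. For large $K$, each is therefore at most $K$.

Define the speed $\psi(u)=\|e^{-uA}v\|_\Sigma$ and the length $\mathcal L=\int_0^{\bar u}\psi(u)\,du$. Since $e^{-uA}$ is a contraction, $\psi\le1$ and $\psi$ is $2$-Lipschitz. For $u\le\bar u$,
$$\psi(u)\ge\sqrt\omega\,\bar\omega\,\|e^{-uA}x\|\ge K^{-3}.$$
Lemma 3.1(c) gives $p\mathcal L^2\ge(\ln K)^{1+\kappa}\mathcal V/(Cc^3)$. It thus suffices to prove
$$\mathcal R:=\mathbb E\|e_{T+1}\|_\Sigma^2\ge\frac{p\mathcal L^2}{4T}.\tag{4}$$

**Step 2: removing the cross terms.** Let $\Psi_t=(I-\eta_TA_T)\cdots(I-\eta_{t+1}A_{t+1})$, so that $e_{T+1}=\Psi_0x+\sum_t\eta_t\Psi_t\xi_t$. Put $\bar\Psi_0=\mathbb E\Psi_0$ and $\bar\Psi_t=\mathbb E[\Psi_t\mid r(s_t)=1]$ for $t\ge1$. The independent signs eliminate all cross terms, and Jensen's inequality gives
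$$\mathcal R\ge\|\bar\Psi_0x\|_\Sigma^2+p\sum_{t=1}^T\eta_t^2\|\bar\Psi_tv\|_\Sigma^2.\tag{5}$$

**Step 3: comparison with the mean path.** Put $\bar\eta=K^{-6}$. Let $t_0$ be the smallest $t\in\{0,\dots,T\}$ such that $u_t\le\bar u$ and $\eta_i\le\bar\eta$ for all $i>t$. We claim that, for large $K$,
$$\|\bar\Psi_t-e^{-u_tA}\|\le20\bar\eta\tau(1+u_t)\le K^{-3}/4\qquad(t\ge t_0).\tag{6}$$

Under i.i.d. sampling, $\bar\Psi_t=\Pi_t$. Both $I-\eta_iA$ and $e^{-\eta_iA}$ are contractions, and they differ by at most $2\eta_i^2$. Telescoping proves (6).

Under Markovian sampling, let $M_j(s)=\mathbb E[\Psi_j\mid s_{j+1}=s]$, with stationary mean $\bar M_j$. Then $M_T=I$ and
$$M_{j-1}(s)=\mathbb E[M_j(s_{j+1})(I-\eta_jA_j)\mid s_j=s].$$
We use backward induction on $t\ge t_0$. Suppose that $\|M_j(s)\|\le2$ for all $j>t$ and all $s$. For these $j$, we can write $M_{j-1}=PM_j+Z_j$ with $\|Z_j(s)\|\le4\bar\eta$. For $k\ge t$, this gives $M_k=I+\sum_{j>k}P^{j-k-1}Z_j$, and hence
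$$\|M_k(s)-\bar M_k\|\le8\bar\eta\tau.$$
Averaging the recursion over $\mu_\pi$ now yields, for $j>t$,
$$\|\bar M_{j-1}-\bar M_je^{-\eta_jA}\|\le16\eta_j\bar\eta\tau+4\eta_j^2\le20\eta_j\bar\eta\tau.$$
Telescoping gives $\|M_t(s)-e^{-u_tA}\|\le20\bar\eta\tau(1+u_t)\le1$, which closes the induction. Since $\bar\Psi_t$ is an average of the matrices $M_t(s)$, (6) follows.

**Step 4: three cases.**

*Case 1: $t_0=0$.* The first term of (5), together with (6), gives $\mathcal R\ge1/(4K^2)$.

*Case 2: $t_0\ge1$ and $\eta_{t_0}>\bar\eta$.* The term $t=t_0$ of (5) gives $\mathcal R\ge p\bar\eta^2K^{-6}/4\ge K^{-19}/4$.

In these two cases (4) holds, because $\mathcal L\le K$ and $T\ge K^{21}$.

*Case 3: $t_0\ge1$ and $\eta_{t_0}\le\bar\eta$.* Minimality of $t_0$ forces $u_{t_0-1}>\bar u$. The intervals $[u_t,u_{t-1}]$ with $t\ge t_0$ therefore cover $[0,\bar u]$. On each of them, (6) gives
$$\psi(u)\le\psi(u_t)+2\bar\eta\le\tfrac32\psi(u_t)\le2\|\bar\Psi_tv\|_\Sigma.$$
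Thus $\sum_t\eta_t\|\bar\Psi_tv\|_\Sigma\ge\mathcal L/2$. Applying Cauchy–Schwarz in (5) proves (4). ∎

## B Proofs for exponential step-sizes with i.i.d. sampling

### B.1 Proof of Lemma 4.1

Lemma 2.1(b) gives
$$Y=\int_0^\infty e^{-uA^\top}A^\top Ae^{-uA}du\preceq\int_0^\infty e^{-uA^\top}(2S)e^{-uA}du=I.$$
Put $M=A^{-1}$. Its numerical range lies in $\mathcal S_\theta$, and its symmetric part is $A^{-\top}SA^{-1}\succeq\frac12\Sigma^{-1}$. Since $M^\top Y+YM=I$, we also have
$$Y=\int_0^\infty e^{-uM^\top}e^{-uM}du\succeq\frac{\bar\omega}2I,$$
where we used $\|M\|\le1/\bar\omega$. The logarithm of the condition number of $Y$ is therefore at most $L$.

Fix a real unit vector $v$ and define
$$F(z)=v^\top Y^{1/2+z}MY^{1/2-z}v.$$
This is a finite linear combination of functions $e^{lz}$ with $l\in[-L,L]$.

**Boundary values.** For $z=iy$, put $\zeta=Y^{1/2-iy}v$. Then $F(z)=\zeta^*M\zeta\in\mathcal S_\theta$, and its real part is bounded away from zero.

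For $z=\frac12+iy$, put $\zeta=Y^{-iy}v$, a unit vector. Then
$$F(z)=\zeta^*YM\zeta=\int_0^\infty(e^{-uM}\zeta)^*M(e^{-uM}\zeta)\,du\in\mathcal S_\theta.$$
The Lyapunov equation gives $\operatorname{Re}F(z)=\frac12$ on this line, so $|F(z)|\le1/(2c)$ there.

**Interior values.** The function $F$ is bounded on the strip $0\le\operatorname{Re}z\le\frac12$, and $\mathcal S_\theta$ is an intersection of half-planes. By the maximum principle for bounded harmonic functions, $F$ maps the strip into $\mathcal S_\theta\setminus\{0\}$. Hence $F^{1/\kappa}$ is analytic there with nonnegative real part.

The map $z\mapsto e^{2\pi i(z-1/4)}$ sends the open strip conformally onto the right half-plane. The Schwarz–Pick lemma therefore gives
$$\Big|\frac{F'(x+iy)}{F(x+iy)}\Big|\le\frac{2\pi\kappa}{\sin2\pi x}=\kappa\frac d{dx}\ln\tan\pi x\qquad(0<x<\tfrac12).\tag{7}$$

**From one boundary to the other.** Let $\ell(x)=\ln\sup_y|F(x+iy)|$. By the three-lines theorem, $\ell$ is convex on $\mathbb R$. Since $\ell(x)-L|x|$ is bounded above, $\ell$ is $L$-Lipschitz. We obtain
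$$\ell(0)\le\ell(1/L)+1,\qquad\ell(1/L)\le\ell(1/4)+\kappa\ln\cot(\pi/L),\qquad\ell(1/4)\le\ell(1/2)+\pi\kappa/2.$$
The second inequality integrates (7). The third uses convexity and the fact that, by (7), the slope of $\ell$ at $1/4$ is at least $-2\pi\kappa$. Adding the three gives
$$|F(0)|\le\frac e{2c}\Big(\frac{e^{\pi/2}L}\pi\Big)^\kappa\le\frac{3L^\kappa}c.$$
Finally, $F(0)\ge\frac12v^\top Y^{1/2}\Sigma^{-1}Y^{1/2}v$. Since $v$ was arbitrary, $Y\preceq(6L^\kappa/c)\Sigma$. ∎

### B.2 Proof of Lemma 4.2

Let $y_t=\Pi_t\xi$ and $x=A^{-1}\xi$. Then $y_T=\xi$ and $y_{t-1}=(I-\eta_tA)y_t$. From $A^\top A\preceq2S$ and $Y\preceq I$, we get
$$\|y_t\|^2-\|y_{t-1}\|^2\ge\eta_t\|y_t\|_S^2,\qquad\|y_t\|_X^2-\|y_{t-1}\|_X^2\ge\tfrac34\eta_t\|y_t\|^2.$$
Multiply the first inequality by $\eta_t$ and sum by parts, using $\eta_t-\eta_{t+1}\le h\eta_t$. Then telescope the second. This gives
$$\sum_t\eta_t^2\|y_t\|_S^2\le\eta_T\|\xi\|^2+h\sum_t\eta_t\|y_t\|^2\le\eta_T\|\xi\|^2+\tfrac43h\,x^\top Yx.$$
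We have $\eta_T\le h/4$ and $\|\xi\|^2\le4\|x\|_\Sigma^2$. By Lemma 4.1, the right side is at most $(9hL^\kappa/c)\|x\|_\Sigma^2$. The claim follows from $\Sigma\preceq S/(1-\gamma)\preceq2S/c^2$. ∎

### B.3 Proof of Theorem 4.3

Put $\beta_t=e^{-\bar\omega u_t/2}$, as in Lemma D.1. In the expansion
$$e_{T+1}=\Pi_0e_1+\sum_t\eta_t\Pi_t\big(\xi_t-(A_t-A)e_t\big),$$
the summands are martingale differences. Lemmas 2.1, 4.2 and D.1 give
$$\mathbb E\|e_{T+1}\|_\Sigma^2\le\beta_0^2\|e_1\|^2+\frac{36L^\kappa h}{c^3}\mathcal V+4\sum_t\eta_t^2\beta_t^2\,\mathbb E\|e_t\|_S^2.\tag{8}$$
To bound the last sum, expand one update:
$$\begin{aligned}\mathbb E\|e_{t+1}\|^2&\le\mathbb E\|e_t\|^2-(2\eta_t-4\eta_t^2)\mathbb E\|e_t\|_S^2+2\eta_t^2\sigma^2\\&\le e^{-\bar\omega\eta_t/2}\,\mathbb E\|e_t\|^2-\tfrac12\eta_t\mathbb E\|e_t\|_S^2+2\eta_t^2\sigma^2.\end{aligned}$$
Multiplying by $\beta_t$ and telescoping gives
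$$\sum_t\eta_t\beta_t\,\mathbb E\|e_t\|_S^2\le2\beta_0\|e_1\|^2+C\sigma^2h/\bar\omega^2.$$
Since $\max_t\eta_t\beta_t\le\min\{1/4,Ch/\bar\omega\}$, the last term of (8) is at most $2\beta_0\|e_1\|^2+C\sigma^2h^2/\bar\omega^3$. The bound on $\beta_0$ in Lemma D.1 completes the proof. ∎

## C Proof for Markovian sampling

We prove Theorem 4.4 using the standard Poisson-equation correction (Benveniste et al., 1990). Both schedules have the form $\eta_t=\eta_0\alpha^t$ with $1-\alpha\le h\le\eta_0\le T^{-1/2}$, where $\alpha=1$ in part (b).

**Step 1: corrected iterates.** Since $\|w^*\|\le1/\bar\omega$, we have $\|\xi_t\|\le3K$. Define
$$z_t(e)=\xi_t-(A_t-A)e,\qquad\nu(s,e)=\sum_{k\ge1}\mathbb E[z_k(e)\mid s_1=s].$$
Under i.i.d. sampling, take $\nu=0$ instead. The function $\nu$ is $8K$-Lipschitz in $e$, and $\|\nu(s,0)\|\le6K^2$. The variables
$$\Delta_t(e)=z_t(e)+\nu(s_{t+1},e)-\nu(s_t,e)$$
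are martingale differences. The stationary covariance of $\Delta_t(0)$ is $\Xi$, because its partial sums differ from those of $\xi_t$ by a bounded amount.

Put $\tilde e_t=e_t+\eta_t\nu(s_t,e_t)$. Substitution gives
$$\tilde e_{t+1}=(I-\eta_tA)\tilde e_t+\eta_t\Delta_t(e_t)+R_t,\tag{9}$$
where
$$R_t=\eta_t^2A\nu(s_t,e_t)+\eta_{t+1}\nu(s_{t+1},e_{t+1})-\eta_t\nu(s_{t+1},e_t).$$
The bounds on $\nu$ and $\|e_{t+1}-e_t\|\le\eta_t(3K+2\|e_t\|)$ imply
$$\|R_t\|\le CK\eta_t(\eta_t+h)(K+\|e_t\|),\qquad\|\tilde e_t-e_t\|+\eta_t\|\Delta_t(e_t)\|\le CK\eta_t(K+\|e_t\|).$$
For $T\ge CK^{24}$, it follows that $K+\|e_t\|\le2(K+\|\tilde e_t\|)$.

Let $m_t=\mathbb E\|\tilde e_t\|^2$. Squaring (9) yields
$$m_{t+1}\le(1-\bar\omega\eta_t)m_t+CK^2\eta_0\eta_t(K^2+m_t)\le(1-\bar\omega\eta_t/2)m_t+CK^4\eta_0\eta_t.$$
Consequently,
$$m_t+\mathbb E\|e_t\|^2\le CK^2\exp\Big(-\frac{\bar\omega}2\sum_{1\le i<t}\eta_i\Big)+CK^5\eta_0\le CK^2.\tag{10}$$

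**Step 2: part (a).** Lemma D.1 gives $\beta_0\le1/T$, so (10) implies $\beta_t\mathbb E\|e_t\|^2\le CK^5\eta_0$. Unrolling (9),
$$\tilde e_{T+1}=\sum_t\eta_t\Pi_t\Delta_t(0)+\sum_t\eta_t\Pi_t\big(\Delta_t(e_t)-\Delta_t(0)\big)+\sum_t\Pi_tR_t+\Pi_0\tilde e_1.$$
We bound the second moment of each term in the $\Sigma$-norm, using Lemma D.1.

- The first sum contributes at most $18c^{-3}L^\kappa h\mathcal V$ at stationarity, by Lemma 4.2. A nonstationary start adds at most $CK^4\tau\max_t\eta_t^2\beta_t^2\le CK^7h^2$.
- The second is a sum of martingale differences. It contributes at most $CK^2\sum_t\eta_t^2\beta_t^2\mathbb E\|e_t\|^2\le CK^9\eta_0h$.
- By Minkowski's inequality, the third contributes at most $\big(CK^2\sum_t\beta_t\eta_t(\eta_t+h)\big)^2\le CK^8h^2$.
- The initial term and the difference $e_{T+1}-\tilde e_{T+1}$ contribute at most $CK^4h^2$.

Therefore
$$\mathbb E\|e_{T+1}\|_\Sigma^2\le36c^{-3}L^\kappa h\mathcal V+CK^9T^{-1/2}h.$$
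The last term is at most $h\mathcal V$, because $\mathcal V\ge1/K$ and $T\ge CK^{24}$.

**Step 3: part (b).** Let $n\ge T/2$ be the number of averaged iterates, and let sums range over $T/2<t\le T$. For $t>T/2$, the left side of (10) is at most $CK^5\eta_0$. Summing (9) gives
$$\frac1n\sum_t\tilde e_t=\frac{A^{-1}}n\Big[\sum_t\Delta_t(0)+\sum_t\big(\Delta_t(e_t)-\Delta_t(0)\big)+\frac{\tilde e_{T-n+1}-\tilde e_{T+1}}{\eta_0}+\sum_t\frac{R_t}{\eta_0}\Big].$$
The four terms have second moments at most
$$\frac{\mathcal V}n+\frac{CK^7}{T^2},\qquad\frac{CK^9\eta_0}T,\qquad\frac{CK^7}{\eta_0T^2},\qquad CK^6\eta_0^2.$$
Replacing $\tilde e_t$ by $e_t$ contributes at most $CK^4\eta_0^2$. With $\eta_0=T^{-2/3}$, the total is at most $4\mathcal V/T+CK^7T^{-4/3}\le5\mathcal V/T$. ∎

## D Helper Lemmas

**Proof of Lemma 2.1.** Put $Q=\Sigma^{-1/2}\mathbb E[\phi(s)\phi(s')^\top]\Sigma^{-1/2}$. Stationarity and Cauchy–Schwarz give $\|Q\|\le1$. Together with $\Sigma\preceq I$, this proves (a).

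The first claim in (b) follows from $\Sigma\preceq I$ and
$$(I-\gamma Q)^\top(I-\gamma Q)\preceq2I-\gamma(Q+Q^\top).$$
For the second,
$$\mathbb E\|A_tx\|^2\le\mathbb E\big(x^\top\phi(s)-\gamma x^\top\phi(s')\big)^2=2\|x\|_S^2-(1-\gamma^2)\|x\|_\Sigma^2.$$
Part (c) holds because the disk with center $1$ and radius $\gamma$ lies in $\mathcal S_\theta$. ∎

**Lemma D.1.** *Consider the exponential schedule with $0<\eta_0\le1/4$ and $T\ge3$, and put $\beta_t=e^{-\bar\omega u_t/2}$. Then $\|\Pi_t\|\le\beta_t$, $\beta_0\le e^{-\eta_0\bar\omega/(6h)}$, and*
$$\max_t\eta_t\beta_t\le\frac{Ch}{\bar\omega},\qquad\sum_t\eta_t\beta_t\le\frac C{\bar\omega},\qquad\sum_t\eta_t^2\beta_t\le\frac{Ch}{\bar\omega^2}.$$

*Proof.* Lemma 2.1 gives $\|I-\eta_tA\|^2\le1-\bar\omega\eta_t$, which proves the first claim.

We have $\alpha\ge2/3$, $1-\alpha\le h$ and $\eta_t-\eta_T=\frac{1-\alpha}\alpha u_t$. Hence $u_0\ge\eta_0/(3h)$, which bounds $\beta_0$. Also $\eta_t\le2h(1+u_t)$, so $\eta_t\sqrt{\beta_t}\le Ch/\bar\omega$.

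Finally, $\sqrt{\beta_t}-\sqrt{\beta_{t-1}}\ge\bar\omega\eta_t\sqrt{\beta_t}/8$, so $\sum_t\eta_t\sqrt{\beta_t}\le8/\bar\omega$. These two estimates and $\beta_t\le1$ imply the three displayed bounds. ∎
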